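# A Memory–Communication Tradeoff for Finding Rare Variants in Secure Enclaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A genome-wide association study that runs inside a secure enclave must fit in a small memory. The `SkSES` framework achieves this by sketching allele count differences in place of the χ² statistic, a substitution that is costly for rare variants. We determine, up to polylogarithmic factors, the resources that the underlying statistical problem needs, for any number $p$ of passes. Our model has $n$ independent SNPs with unknown frequencies and cohorts of equal size. A few SNPs are associated with the phenotype. They have frequency about $q$ and χ² value of order $\tau$, where $\tau$ is at least a large constant times $\log n$.

**Results:** Suppose that cases and controls are held by two enclaves, each with $s$ bits of memory, which exchange $C$ bits in any number of rounds. For rare variants ($q\le1/\tau$) we prove
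$$\min(ps,n)\cdot\min(C,n)=\tilde\Omega(n^2/\tau),$$
and we attain this curve. Either resource can be reduced by a factor of about $\tau$, but only if the other stays essentially linear. For a single enclave that reads balanced sites of arbitrary sizes, we find the optimal memory for every $q\le 1/8$. For rare variants and $K\le\tau$ equal sites it is $\tilde\Theta(1+n/(p\sqrt{K\tau}))$. Finally, if admixed cases are compared with two ancestral control panels, rare variants require $\Omega(n/p)$ memory, however large $\tau$ is.

## 1 Introduction

Secure enclaves let institutions analyze their combined genomes without revealing them, but the protected memory is small. Kockan et al. [1] address this in `SkSES`. They seek the SNPs with the largest χ² statistic. Since χ² is not linear in the data, they keep a count sketch [2] of the difference between case and control allele counts, and check candidates in a second pass.

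With $m$ cases, $m$ controls and a background of common SNPs, that sketch needs $\tilde O(n/(m\delta^2))$ bits to detect a frequency difference $\delta$. At frequency $q$, this difference has χ² value of order $\tau=m\delta^2/q$, so the cost is $\tilde O(n/(q\tau))$. Once $q\le1/\tau$, this is no better than one counter per SNP. The question is whether this cost comes from the proxy or from the problem.

Earlier work does not settle it. The χ² and Hellinger distances cannot be sketched under worst-case updates [3]. They can be if each coordinate arrives already summed [4, 5], but forming those sums is exactly what an enclave cannot afford. For independent samples, the known lower bounds for locating a biased coordinate [6, 7, 8] give $ps=\tilde\Omega(n/\tau)$ against a known null distribution; see [9] for other planted structures. Arguments that only limit the information passed on after each sample cannot give more. Nor can arguments that only limit the communication between cases and controls. As we show, each restriction alone is compatible with $\tilde O(n/\tau)$. Joint restrictions on communication and space have been studied for worst-case inputs [10, 11], and our two-enclave model is a multi-pass, statistical relative of the model in [11].

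In this paper we show that the two restrictions multiply when allele frequencies are unknown. The main result is a tight tradeoff between memory and communication (Theorem 2). The same inequality determines how the memory of one enclave depends on the sizes of the contributing sites (Theorem 3). With one site and rare variants, it raises the lower bound from $n/(p\tau)$ to the optimal $n/(p\sqrt\tau)$. We also treat a basic case of population stratification, which [1] leaves to preprocessing, and show that it removes all savings for rare variants (Theorem 4).

## 2 Methods

### 2.1 Setup

As in [1], the data are binary rows, one per haplotype. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n,m,p$. We put $\ell=A\ln(2n)$ for a sufficiently large absolute constant $A$.

**Definition 1. Association scan.** Let $0<\delta\le q\le1/8$ and $\tau=m\delta^2/q$.

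*Input:* $m$ case rows and $m$ control rows in $\{0,1\}^n$, with all entries independent. Entry $i$ has unknown mean $a_i$ in cases and $b_i$ in controls. SNP $i$ is *null* if $a_i=b_i$. It is a *target* if $|a_i-b_i|\ge\delta$ and $a_i,b_i\le2q$. At most $k$ SNPs are not null, where $k\ge1$.

*Output:* With probability at least $2/3$, a list that contains every target and no null SNP.

Our lower bounds hold for $k=1$, and even for distinguishing one target from an entirely null genome.

### 2.2 Enclaves with Limited Memory

**Definition 2. Enclave models.** An *enclave* has an $s$-bit state and reads its rows in a fixed order, $p$ times. Its next state is an arbitrary function of its state, the whole current row, the pass and row numbers, and a public random string. It has no writable external storage. The output is computed from a final state and the random string.

*Two enclaves:* One reads the cases and one reads the controls. They run a two-party protocol of at most $C\ge1$ bits, with any number of rounds. Between reads, an enclave may send bits computed from its state or absorb received bits into its state. Old messages cannot be reread.

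*One enclave with $K$ sites:* For $d=1,\dots,K$ in turn, site $d$ supplies a batch of $m_d$ cases and then a batch of $m_d$ controls, where $\sum_dm_d=m$.

### 2.3 Sketching Square Roots

The algorithms count a block of SNPs exactly during a window of rows, as in [6, 8]. They then apply the variance-stabilizing map
$$g(x)=\sqrt x-\sqrt{1-x},$$
add the results to a count sketch, and reuse the counters for another block. Sketching square roots is the idea of [4]. Put $\zeta=\delta/\sqrt{8q}$. Every target has $|g(a_i)-g(b_i)|\ge\zeta$.

**Lemma 1.** *Suppose each of $N$ SNPs has empirical frequencies $\hat a_i,\hat b_i$ from $M$ cases and $M$ controls, where $\mu=M\delta^2/q\ge\ell/2$. Take a count sketch of $(g(\hat a_i)-g(\hat b_i))_i$ with width $O(k+N\ell/\mu)$ and depth $O(\log 2n)$. Except with probability $1/(10n)$, it reports all those SNPs with $|g(a_i)-g(b_i)|\ge\zeta$ and no null SNP.*

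All proofs are in the appendix.

This also serves the queries of [1]. The observed statistic satisfies $\chi_i^2\le2m(g(\hat a_i)-g(\hat b_i))^2$, with frequencies taken over all rows. So if $\tau\ge\ell$, then with high probability every SNP with $\chi_i^2\ge\tau$ is reported, whatever its frequency. One more pass gives the exact values of the reported SNPs.

### 2.4 Why Memory and Communication Multiply

In the hard instance, each SNP is rare or common according to a hidden fair coin. An enclave that pools SNPs blindly buries the rare alleles in noise from the common ones. It can learn which SNPs are rare, but it can remember this for only about $s$ of them at a time. Its estimates are therefore noisy, and noisier estimates take more communication to compare.

Lemma 7 makes this precise for arbitrary algorithms. It bounds the sensitivity of the transcript to all rare frequencies together. Its proof combines several known tools:

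- the Hellinger method of Bar-Yossef et al. [12];
- a coupling in the style of Marton [13];
- the symmetrization that Rudelson and Vershynin use for random submatrices [14];
- a decomposition into concentrated pieces, in the spirit of Austin [15] and Eldan [16];
- the Rademacher–Menshov dyadic argument.

## 3 Results

### 3.1 The Memory–Communication Tradeoff

**Theorem 2.** *Consider two enclaves, and let $\tau\ge\ell$.*

*(i) If $q\le1/\tau$, every protocol for the association scan satisfies*
$$\min(ps,n)\cdot\min(C,n)=\Omega\!\left(\frac{n^2}{\tau\log^4(2p)}\right).$$

*(ii) For every integer $w\ge k$ with $pw\ge2n\ell/\tau$, there is a one-way protocol with*
$$s=\tilde O(w),\qquad C=\tilde O\!\left(k+\frac{n^2}{\tau\min(pw,n)}\right).$$

Part (i) also shows that the condition on $pw$ in part (ii) is necessary up to logarithms. For small $k$ the whole curve is therefore determined, and interaction saves at most polylogarithmic factors.

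### 3.2 One Enclave and Many Sites

Let $\tau_d=m_d\delta^2/q$ be the signal at site $d$, and define
$$\Gamma=\sum_{d=1}^K\min(\tau_d,\sqrt{\tau_d}).$$
For $\tau\ge1$ we have $\sqrt\tau\le\Gamma\le\tau$.

**Theorem 3.** *Let $\tau\ge\ell$. For all site sizes and every $p$, one enclave needs*
$$s=\Omega\!\left(\frac{n}{p\,\max(\Gamma,q\tau)\log^4(2pK)}\right)$$
*bits for the association scan, and $s=\tilde O\big(k+n/(p\max(\Gamma,q\tau))\big)$ bits suffice.*

Thus, in the worst case over background frequencies, the count sketch of `SkSES` is optimal up to logarithms when $q\gtrsim\Gamma/\tau$. Below that frequency the square-root sketch is better, and is itself optimal.

### 3.3 Adjusting for Ancestry

Now let there be three cohorts of $m$ rows each. Two are control panels with frequencies $b_i$ and $b_i'$. The third consists of evenly admixed cases with frequencies $a_i$. Modify Definition 1 so that SNP $i$ is null if $2a_i=b_i+b_i'$. It is a target if $|2a_i-b_i-b_i'|\ge\delta$ and all three frequencies are at most $2q$.

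**Theorem 4.** *Let $\tau\ge\ell$, and let one enclave read the three cohorts one after another. It needs $s=\Omega\big(n/(p\max(1,q\tau))\big)$ bits, and $\tilde O\big(k+n/(p\max(1,q\tau))\big)$ bits suffice.*

| Study design | Optimal memory |
|---|---|
| Small sites (all $\tau_d\le1$) | $n/(p\tau)$ |
| $K\le\tau$ equal sites | $n/(p\sqrt{K\tau})$ |
| All cases, then all controls | $n/(p\sqrt\tau)$ |
| Admixed cases, two control panels | $n/p$ |

Table 1: Memory of one enclave for $q\le1/\tau$ and $\tau\ge\ell$, up to polylogarithmic factors and an additive $\tilde O(k)$.

## 4 Conclusion

For rare variants, significance alone does not determine the cost of an association scan. Memory trades against communication, and the study design can change the required memory by a factor of about $\tau$.

These results are asymptotic. We have not optimized the logarithmic factors, and we claim no practical gain at the usual genome-wide significance threshold. Sites with very unequal numbers of cases and controls, and general ancestry covariates, remain open.

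## References

[1] Kockan, C. *et al.* Sketching algorithms for genomic data analysis and querying in a secure enclave. Preprint; extended version in *Nature Methods* **17** (2020). Our comparisons refer to the preprint.

[2] Charikar, M., Chen, K. & Farach-Colton, M. Finding frequent items in data streams. In *ICALP* (2002).

[3] Guha, S., Indyk, P. & McGregor, A. Sketching information divergences. In *COLT* (2007).

[4] Guha, S., McGregor, A. & Venkatasubramanian, S. Streaming and sublinear approximation of entropy and information distances. In *SODA* (2006).

[5] Abdullah, A., Kumar, R., McGregor, A., Vassilvitskii, S. & Venkatasubramanian, S. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225.

[6] Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS* (2014).

[7] Braverman, M., Garg, A., Ma, T., Nguyen, H. L. & Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC* (2016).

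[8] Dagan, Y. & Shamir, O. Detecting correlations with little memory and communication. In *COLT* (2018).

[9] Garg, S., Hastings, J., Pabbaraju, C. & Sharan, V. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[10] Beame, P., Tompa, M. & Yan, P. Communication-space tradeoffs for unrestricted protocols. *SIAM Journal on Computing* **23** (1994).

[11] Boczkowski, L., Kerenidis, I. & Magniez, F. Streaming communication protocols. In *ICALP* (2017).

[12] Bar-Yossef, Z., Jayram, T. S., Kumar, R. & Sivakumar, D. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* **68** (2004).

[13] Marton, K. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* **6** (1996).

[14] Rudelson, M. & Vershynin, R. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM* **54** (2007).

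[15] Austin, T. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS* **128** (2018).

[16] Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* **176** (2020).

[17] Meir, R. & Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* **4** (2003).

## Appendix

## A. Proofs

Norms are Euclidean, information is in nats, and $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. We use four standard facts.

**(F1)** $\ln\mathbb E_Pe^f=\max_Q\big(\mathbb E_Qf-\mathrm{KL}(Q\|P)\big)$. Hence, if $\ln\mathbb E_Pe^{\langle v,\xi-\mathbb E_P\xi\rangle}\le c\|v\|^2/2$ for all $v$, then $\|\mathbb E_Q\xi-\mathbb E_P\xi\|^2\le2c\,\mathrm{KL}(Q\|P)$. Independent uniform signs have $c=1$.

**(F2)** [12] The function $h$ is a metric, $h^2$ is jointly convex, and total variation is at most $\sqrt2h$. If a bit with mean in $[1/3,2/3]$ selects a sample from $P_0$ or $P_1$, its mutual information with the sample is $\Omega(h^2(P_0,P_1))$. If four laws factor as $P_{xy}(\pi)=\alpha_x(\pi)\beta_y(\pi)$, then
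$$h(P_{00},P_{11})=h(P_{01},P_{10}),\qquad h^2(P_{00},P_{10})\le2h^2(P_{00},P_{11}).$$

**(F3)** (Contraction [17].) For independent uniform signs $\epsilon_i$, 1-Lipschitz functions $\phi_i$, and arbitrary functions $f_i,c$ on an index set,
$$\mathbb E\sup_x\Big[\sum_i\epsilon_i\phi_i(f_i(x))-c(x)\Big]\le\mathbb E\sup_x\Big[\sum_i\epsilon_if_i(x)-c(x)\Big].$$

**(F4)** [2] A count sketch of $y$ with width $O(w)$ and depth $O(\log2n)$ is linear in $y$. Except with probability $1/(20n)$, it estimates every coordinate within $\|y_{-w}\|/\sqrt w$. Here $y_{-w}$ omits the $w$ entries of largest magnitude.

### A.1 The Algorithms

**Proof of Lemma 1.** For Bernoulli laws, $(g(x)-g(a))^2\le4h^2\le2\,\mathrm{KL}$. The Chernoff bound gives
$$\Pr[(g(\hat a_i)-g(a_i))^2\ge2x]\le2e^{-Mx}.$$
Round values of $g$ to multiples of $1/M$, and let $y_i=g(\hat a_i)-g(\hat b_i)$. Except with probability $1/(20n)$, every $y_i$ is within $\varepsilon=O(\sqrt{\ln(2n)/M})$ of $g(a_i)-g(b_i)$.

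Use (F4) with $w=k+\lceil N\ell/\mu\rceil$. Null SNPs have $|y_i|\le\varepsilon$, so the sketch adds error at most $\varepsilon\sqrt{N/w}\le\varepsilon\sqrt{\mu/\ell}$. Since $\mu\ge\ell/2$, the total error is at most $3\varepsilon\sqrt{\mu/\ell}=O(\zeta/\sqrt A)<\zeta/3$. Report the SNPs whose estimates exceed $\zeta/2$ in absolute value. □

**The linear sketch.** Suppose $q\tau=m\delta^2\ge\ell$. In each pass, sketch $\hat a-\hat b$ for $\lceil n/p\rceil$ SNPs, using all rows. The same argument, with Hoeffding's inequality, gives error below $\delta/3$ at width $O(k+n\ell/(pq\tau))$. This is the method of [1]. It applies equally to $2\hat a-\hat b-\hat b'$.

**Proof of Theorem 2(ii).** Divide each pass into $J=\lceil n/(pw)\rceil\le\tau/\ell$ windows of $\lfloor m/J\rfloor$ rows. Give each window its own block of $w$ SNPs, until the SNPs are exhausted. Then $\mu\ge\tau/(2J)\ge\ell/2$.

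Apply Lemma 1 to groups of $\lceil\mu/\ell\rceil$ consecutive blocks. Each sketch has width $O(w)$. When a group is complete, the case enclave sends its sketch, and the control enclave subtracts its own and decodes. Every group but the last has $N\ell/\mu\ge w\ge k$, so the widths sum to $O(k+n\ell J/\tau)$. Finally, $J\le2n/\min(pw,n)$. □

**Proof of the upper bound in Theorem 3.** Use blocks of $w\ge k$ SNPs.

A site with $\tau_d\ge\ell$ handles $J_d=\lfloor\sqrt{\tau_d/\ell}\rfloor$ blocks. Each block gets one case window and one control window of $\lfloor m_d/J_d\rfloor$ rows. In Lemma 1 we have $N=J_dw$ and $\mu\ge\ell J_d/2$, so one sketch of width $O(w)$ suffices.

Pool the other sites, in order, into groups of total signal in $[\ell,2\ell)$. The unused remainder has signal less than $\ell$. Each pool handles one block, using a separate set of counters.

The number $J$ of blocks handled per pass satisfies $J\ge1$ and $\Gamma\le2\ell J+\ell\le3\ell J$. Thus $w=k+\lceil3\ell n/(p\Gamma)\rceil$ covers all SNPs. If $q\tau\ge\ell\Gamma$, use the linear sketch instead. □

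### A.2 The Hard Distribution

Fix the public random string and $\theta\in[q,2q]^n$. Draw $R\in\{0,1\}^n$ uniformly. In both groups, SNP $i$ has frequency $\theta_i$ if $R_i=1$, and frequency $1/4$ otherwise.

Generate entry $i$ of row $t$ as follows. Draw a bit $H_{ti}$ whose mean is twice the frequency. Let $\xi_{ti}$ be $H_{ti}$ times a uniform sign, and set $X_{ti}=\mathbf 1[\xi_{ti}=1]$. Given $R$ and $H$, the vectors $\xi_t$ are independent and uniform on cubes of signs. We identify $H_t$ with its support. Put $\sigma=\min(ps,n)$.

For the next lemma, fix one row and omit its index. Let $\Pi$ list the $2p$ states immediately before and after its reads. For $i\in H$, define
$$\eta_i=\Pr[R_i=1\mid H_i=1]=\frac{4\theta_i}{1+4\theta_i}\le8q,\qquad r_i=\Pr[R_i=1\mid H,\Pi,R_{<i}].$$

**Lemma 5.** *Given $(H,\Pi)$, the vectors $\xi$ and $R$ are independent. Moreover,*
$$\mathbb E\sum_{i\in H}(\sqrt{r_i}-\sqrt{\eta_i})^2=O(q\sigma).$$

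*Proof.* The event $\Pi=\pi$ imposes two conditions. This row must map the incoming states to the outgoing ones. The other rows, supplied with those outgoing states, must produce the incoming ones. Hence $\Pr[\Pi=\pi\mid\xi,R]=\alpha_\pi(X)\beta_\pi(R)$. Since $\xi$ and $R$ are independent given $H$, the first claim follows.

Let $G_i=(H_{-i},R_{<i},\xi_{<i})$, and let $P_{xy}$ be the law of $\Pi$ given $G_i$, $X_i=x$ and $R_i=y$. These four laws factor as in (F2). The chain rule gives
$$\sum_iI(\xi_i,R_i;\Pi\mid H_i,G_i)\le2ps.$$

The event $H_i=0$ has probability at least $1/2$. On it, $X_i=0$ and $R_i$ has mean in $[1/2,2/3]$. The event $H_i=1,R_i=0$ has probability $1/4$, and on it $X_i$ is uniform. So the $i$th term is
$$\Omega\big(\mathbb E[h^2(P_{00},P_{01})+h^2(P_{00},P_{10})]\big).$$
Let $D_i\le1$ be the Hellinger diameter of the four laws. The identity in (F2) and the triangle inequality give $\sum_i\mathbb ED_i^2=O(\sigma)$.

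Condition on $G_i$ and $H_i=1$. Let $\bar P$ be the law of $\Pi$, and let $P'$ be its law given also $R_i=1$. Both are mixtures of the $P_{xy}$. By the first claim, conditioning on $\xi_{<i}$ does not change $r_i$, so $r_i=\eta_iP'(\Pi)/\bar P(\Pi)$. The conditional mean of $(\sqrt{r_i}-\sqrt{\eta_i})^2$ is therefore $2\eta_ih^2(P',\bar P)\le16qD_i^2$. □

### A.3 Stable Cells

Write $\bar B$ for the mean of a finite set $B$ of vectors, and $\nu_B$ for the uniform law on it. Call $B$ *stable* if
$$\|\mathbb E_Q\xi-\bar B\|^2\le A_0\,\mathrm{KL}(Q\|\nu_B)$$
for every law $Q$ on $B$, where $A_0$ is a sufficiently large absolute constant.

Fix a set $T$ of $M$ rows read by one enclave. An observer starts with $\mathcal F_0$, which consists of $R$, all the $H_t$, and all rows outside $T$. For each row in $T$, the observer maintains cells $B_0\supseteq B_1\supseteq\dots\supseteq B_p$ containing $\xi$, where $B_0$ is its whole cube. At the $j$th read of the row, it does the following.

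1. Split $B_{j-1}$ according to the outgoing state produced from the current incoming state.
2. Partition each piece further so as to maximize $\sum_B|B|\,\Phi(B)$, where
$$\Phi(B)=\|\bar B\|^2+4\ln(|B|/|B_0|).$$
Break ties by a fixed rule.
3. Learn the part $B_j$ that contains $\xi$.

By induction, the observer always knows the next incoming state. Given its knowledge, the rows of $T$ are independent and uniform on their current cells. In particular, $\bar B_j$ is a martingale starting at $0$. The cells of a row, and the partitions they are chosen from, are functions of that row's $\Lambda=(H,\Pi,\xi)$.

**Lemma 6.** *Every cell is stable, and $\mathbb E\|\bar B_p\|^2=O(\sigma)$.*

*Proof.* The cube is stable by (F1). Let $B$ be a later cell, and let $B'\subset B$ have relative size $\pi\in(0,1)$. Splitting off $B'$ cannot increase the objective in step 2. The binary entropy of $\pi$ is at most $\pi\ln(e/\pi)$, so
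$$\pi\|\bar{B'}-\bar B\|^2\le4\pi\ln(e/\pi).$$
Apply this to $B'=\{\xi\in B:\langle v,\xi-\bar B\rangle\ge x\}$, for a unit vector $v$ and $x>0$. It gives $\pi\le e^{1-x^2/4}$. All centered projections are thus sub-Gaussian with an absolute constant, and (F1) gives stability.

Step 1 makes at most $2^s$ pieces, so it lowers $\mathbb E\Phi$ by at most $4s$. Step 2 does not lower it. Hence $\mathbb E\Phi(B_p)\ge-4ps$. By (F1), $\|\bar B\|^2\le2\ln(|B_0|/|B|)$, so $\Phi(B)\le-\|\bar B\|^2$. Therefore $\mathbb E\|\bar B_p\|^2\le4ps$. Also $\|\bar B_p\|^2\le n$. □

### A.4 The Main Inequality

Let $U$ be a function of $\mathcal F_0$ and of the outgoing states of the reads in $T$. Define
$$Z_i=R_i\sum_{t\in T}\xi_{ti},\qquad N_i=R_i\sum_{t\in T}H_{ti},\qquad z_i=\mathbb E[Z_i\mid U,\mathcal F_0].$$
Let $\phi_\gamma(x)=\sqrt{\gamma^2+x^2}-\gamma$. This function is convex and 1-Lipschitz in $x$, and nonincreasing in $\gamma$. It satisfies
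$$|x|-\gamma\le\phi_\gamma(x)\le\min\big(|x|,\,x^2/(2\gamma)\big).$$

**Lemma 7.** *(a) $\sum_i\mathbb Ez_i^2=O(Mq\sigma)$.*

*(b) Suppose $U$ takes at most $2^C$ values once $\mathcal F_0$ is fixed, and let $L=\log_2(2p)$. For all $\gamma>0$ and $0<\lambda\le1$,*
$$\sum_i\mathbb E\,\phi_{\gamma N_i}(z_i)=O\!\left(\Big(\frac q\gamma+\frac1\lambda\Big)L^2C+\lambda Mq\sigma\right).$$

*Proof of (a).* Given the observer's final knowledge, which determines $U$, the mean of $Z_i$ is $\sum_tR_i\bar B^{(t)}_{p,i}$. These summands are orthogonal, because conditional independence makes the expected product of two of them equal to $\mathbb E[R_i\xi_{ti}\xi_{t'i}]=0$. For one row, Lemmas 5 and 6 give
$$\mathbb E\sum_iR_i\bar B_{p,i}^2=\mathbb E\sum_{i\in H}r_i\bar B_{p,i}^2\le16q\,\mathbb E\|\bar B_p\|^2+2\,\mathbb E\sum_{i\in H}(\sqrt{r_i}-\sqrt{\eta_i})^2=O(q\sigma).$$
Sum over rows and apply Jensen's inequality.

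*Proof of (b).* **Step 1: reduction to one row.** Consider the $j$th read of a row. Let $P_j$ be the law of $B_j$ given the observer's current knowledge, so $P_j(B)=|B|/|B_{j-1}|$. Let $\mathcal G_j$ be that knowledge together with $U$, and let $Q_j$ be the law of $B_j$ given $\mathcal G_j$. Put
$$\Delta_j(B)=\bar B-\bar B_{j-1},\qquad w_j=\mathbb E_{Q_j}\Delta_j,\qquad\kappa_j=\mathrm{KL}(Q_j\|P_j),$$
$$W=\sum_jw_j,\qquad\kappa=\mathbb E\sum_j\kappa_j.$$

By the chain rule, $\sum_{t\in T}\kappa^{(t)}$ is the mutual information between $U$ and all the cells, given $\mathcal F_0$. It is therefore at most $C$. The tower property gives
$$\mathbb E[W\mid U,\mathcal F_0]=\mathbb E[\bar B_p\mid U,\mathcal F_0]=\mathbb E[\xi\mid U,\mathcal F_0].$$

The triangle inequality in $\mathbb R^2$ gives $\phi_{\gamma N}(x_1+\dots+x_N)\le\sum_t\phi_\gamma(x_t)$. Since $W$ vanishes outside $H$, Jensen's inequality yields
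$$\mathbb E\phi_{\gamma N_i}(z_i)\le\sum_{t\in T}\mathbb E\big[R_iH_{ti}\,\phi_\gamma(W_i^{(t)})\big].$$
It remains to prove, for each row,
$$\mathbb E\sum_{i\in H}R_i\phi_\gamma(W_i)=O\big((q/\gamma+1/\lambda)L^2\kappa+\lambda q\sigma\big).\tag{1}$$

**Step 2: the size of $W$.** For an interval $I=\{j_0,\dots,j_1\}$ of passes, let $W_I=\sum_{j\in I}w_j$. Define the laws $\mu_j=\mathbb E[\nu_{B_{j_1}}\mid\mathcal G_j]$ for $j\in I$, and $\mu_{j_1+1}=\nu_{B_{j_1}}$. The law $\mu_j$ gives each possible cell $B$ of read $j$ the mass $Q_j(B)$. The chain rule and convexity of KL give
$$\mathrm{KL}(\mu_j\|\nu_{B_{j-1}})\le\kappa_j+\mathbb E\big[\mathrm{KL}(\mu_{j+1}\|\nu_{B_j})\mid\mathcal G_j\big].$$
The mean of $\mu_{j_0}$ is $\bar B_{j_0-1}+\mathbb E[W_I\mid\mathcal G_{j_0}]$. Iterating the inequality and using the stability of $B_{j_0-1}$, we get
$$\big\|\mathbb E[W_I\mid\mathcal G_{j_0}]\big\|^2\le A_0\,\mathbb E\Big[\sum_{j\in I}\kappa_j\Bigm|\mathcal G_{j_0}\Big].\tag{2}$$

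Let $V_l=\sum_I\mathbb E\|W_I\|^2$, summed over dyadic intervals of length $2^l$, truncated at $p$. By (2), $V_0\le A_0\kappa$. When two neighboring intervals merge, the first sum is known at the start of the second interval. So (2) and Cauchy–Schwarz bound the cross terms:
$$V_{l+1}\le V_l+2\sqrt{V_lA_0\kappa}.$$
Thus $\sqrt{V_l}\le(l+1)\sqrt{A_0\kappa}$, and
$$\mathbb E\|W\|^2=O(L^2\kappa).\tag{3}$$

**Step 3: replacing the rare SNPs by an independent sample.** Using fresh coins, draw bits $S_i$ for $i\in H$. Let $S_i=1$ with probability $\min(1,\eta_i/r_i)$ if $R_i=1$, and with probability $(\eta_i-r_i)_+/(1-r_i)$ if $R_i=0$.

By Lemma 5, $\Pr[R_i=1\mid\Lambda,R_{<i},S_{<i}]=r_i$. Under the same conditioning, $S_i$ therefore has mean $\eta_i$. So given $\Lambda$, the $S_i$ are independent with means $\eta_i$.

The coins are independent of $W$ and of the data. Hence
$$\mathbb E\sum_{i\in H}R_i\phi_\gamma(W_i)\le\mathbb E\sum_{i\in H}S_i\phi_\gamma(W_i)+\mathbb E\sum_{i\in H}R_i(1-\eta_i/r_i)_+|W_i|.$$
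Use $xy\le\lambda x^2+y^2/\lambda$ and $r(1-\eta/r)_+^2\le4(\sqrt r-\sqrt\eta)^2$. By Lemma 5 and (3), the last term is
$$O(\lambda q\sigma+L^2\kappa/\lambda).\tag{4}$$

**Step 4: a bound for all $Q$ at once.** The vector $W$ may still depend on $S$, so we take a supremum. Condition on $\Lambda$. This fixes the $p$ partitions, and with them all $P_j$ and $\Delta_j$. For any tuple $Q'=(Q_1',\dots,Q_p')$ of laws on these partitions, put
$$W(Q')=\sum_j\mathbb E_{Q_j'}\Delta_j,\qquad c(Q')=\sum_j\Big[\frac{\mathrm{KL}(Q_j'\|P_j)}\lambda+16\lambda q\,\mathbb E_{Q_j'}\|\Delta_j\|^2\Big].$$
Let $Y=S-S'$, where $S'$ is an independent copy of $S$. Given the $|Y_i|$, the nonzero $Y_i$ are independent uniform signs. Apply Jensen's inequality, then (F3), then (F1):
$$\begin{aligned}
&\mathbb E\sup_{Q'}\Big[\sum_{i\in H}(S_i-\eta_i)\phi_\gamma(W_i(Q'))-c(Q')\Big]\\
&\qquad\le\mathbb E\sup_{Q'}\Big[\sum_{i\in H}Y_i\phi_\gamma(W_i(Q'))-c(Q')\Big]\\
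&\qquad\le\mathbb E\sup_{Q'}\big[\langle Y,W(Q')\rangle-c(Q')\big]\\
&\qquad=\frac1\lambda\sum_j\mathbb E\ln\mathbb E_{P_j}\exp\big(\lambda\langle Y,\Delta_j\rangle-16\lambda^2q\|\Delta_j\|^2\big).
\end{aligned}$$
For $|x|\le2$ we have
$$\mathbb Ee^{xY_i}=1+2\eta_i(1-\eta_i)(\cosh x-1)\le e^{16qx^2}.$$
Every coordinate of $\lambda\Delta_j$ lies in $[-2,2]$. By Jensen's inequality, the expected supremum is therefore at most $0$.

The actual tuple $Q$ is one of the $Q'$. Averaging over $\Lambda$ gives
$$\mathbb E\sum_{i\in H}S_i\phi_\gamma(W_i)\le\mathbb E\sum_{i\in H}\eta_i\phi_\gamma(W_i)+\mathbb Ec(Q)\le\frac{4q}\gamma\mathbb E\|W\|^2+\frac\kappa\lambda+16\lambda q\,\mathbb E\|\bar B_p\|^2.$$
The last step uses the tower property and the orthogonality of the increments of $\bar B_j$. Together with (3), (4) and Lemma 6, this proves (1). □

### A.5 From Sensitivity to Testing

For two enclaves, let $U$ be the transcript, followed by one bit saying whether the output is empty. The cases form one batch and the controls another. For one enclave, let $U$ list the states at the ends of all batches in all passes.

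In both models, the event $U=u$ is a product of events, one for each batch. The batches are thus independent given $(U,R,H)$. So when $T$ is a union of batches, $z_i=\mathbb E[Z_i\mid U,R,H]$. Write $z_i^+$ for this quantity when $T$ is all cases, and $z_i^-$ when $T$ is all controls.

**Lemma 8.** *Average over the random string and over $\theta$ uniform in $[q,q+\delta]^n$. Every correct algorithm satisfies*
$$n\le\frac{6\delta}q\sum_i\mathbb E\big(|z_i^+|+|z_i^-|\big).$$

*Proof.* Fix $i$, the random string, $\theta_{-i}$, and $R$ with $R_i=1$. If SNP $i$ has frequencies $(a,b)$, then $\Pr[U=u]=\alpha_u(a)\beta_u(b)$. Each factor is a polynomial that is either zero or positive throughout $(0,1)$.

Take $u$ with both factors positive, omit it from the notation, and put $V(x)=\int_q^x(|\alpha'|/\alpha+|\beta'|/\beta)$. Both $\alpha(x)\beta(x)$ and $\alpha(x)\beta(q)$ are at least $\alpha(q)\beta(q)e^{-V(x)}$. Hence
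$$\alpha(q)\beta(q)-\alpha(q+\delta)\beta(q)\le\alpha(q)\beta(q)\int_q^{q+\delta}V'e^{-V}\le\int_q^{q+\delta}\big(|\alpha'|\beta+\alpha|\beta'|\big).\tag{5}$$
Summed over $u$, the right side bounds the total variation between the laws of $U$ under $(q,q)$ and $(q+\delta,q)$. The first instance is entirely null and the second has one target. So this distance is at least $1/3$ on average over the random string.

Giving the signs of SNP $i$ in the cases mean $\epsilon$ changes its case frequency from $\theta_i$ to $\theta_i(1+\epsilon)$. The likelihood ratio is $\prod_t(1+\epsilon\xi_{ti})$. Differentiating at $\epsilon=0$,
$$\theta_i\,\alpha_u'(\theta_i)\beta_u(\theta_i)=\mathbb E\Big[\mathbf 1[U=u]\sum_{t\text{ a case}}\xi_{ti}\Bigm|R\Big].$$
Thus $\sum_u|\alpha_u'(\theta_i)|\beta_u(\theta_i)\le\mathbb E[|z_i^+|\mid R]/q$, and likewise for controls. Insert these bounds in (5), average using $\Pr[R_i=1]=1/2$, and sum over $i$. □

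**Proof of Theorem 2(i).** Lemma 7(a), Lemma 8 and Cauchy–Schwarz give $n=O(\sqrt{n\sigma\tau})$. Hence $\sigma=\Omega(n/\tau)$.

Replace $C$ by $C+1\le2C$ to count the output bit. Since $qm\ge\tau$, we have $qm\sigma=\Omega(n)$. So if $C\ge\min(n,qm\sigma)$, the theorem follows.

Otherwise use Lemma 7(b) with $\lambda=\sqrt{C/(qm\sigma)}$ and $\gamma=\sqrt{C/(nm)}$. As $\mathbb EN_i\le4qm$,
$$\sum_i\mathbb E|z_i^\pm|\le\sum_i\mathbb E\big[\phi_{\gamma N_i}(z_i^\pm)+\gamma N_i\big]=O\Big(L^2\big(q\sqrt{nmC}+\sqrt{qm\sigma C}\big)\Big).$$
Lemma 8 now gives $n^2=O\big(L^4\tau C(qn+\sigma)\big)$. Finally, $qn\le n/\tau=O(\sigma)$. □

### A.6 Combining Sites

The next lemma is a standard stopping argument of Burkholder–Gundy type.

**Lemma 9.** *Let $M_1,\dots,M_K$ be the final values of martingales in a common finite filtration. Suppose they start at $0$ and at most one moves at each step. Then for every $\gamma>0$,*
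$$\mathbb E\phi_\gamma\Big(\sum_dM_d\Big)=O\Big(\sum_d\mathbb E\phi_\gamma(M_d)\Big).$$

*Proof.* Scale so that $\gamma=1$. Then $\phi(y)=\Theta(\min(y^2,|y|))$. Consider $\phi(x+y)-\phi(x)-\phi'(x)y$. It is always $O(\phi(y))$, since $|\phi'|\le1$ and $\phi''\le1$. It is $\Omega(\phi(y))$ when $|x|\le1$, since $\phi''>0$ everywhere and $\phi''\ge5^{-3/2}$ on $[-2,2]$.

Let $Y_d$ be the final value of the $d$th martingale stopped on first leaving $[-1,1]$. Summing the two estimates over steps, and then using optional stopping, gives
$$\mathbb E\phi\Big(\sum_dY_d\Big)=O\Big(\sum_d\mathbb E\phi(Y_d)\Big)=O\Big(\sum_d\mathbb E\phi(M_d)\Big).$$
If $M_d\ne Y_d$, then $|Y_d|>1$, and so
$$|M_d-Y_d|\le\phi(M_d)+1+|Y_d|\le\phi(M_d)+O(\phi(Y_d)).$$
The lemma follows because $\phi$ is 1-Lipschitz. □

**Proof of the lower bound in Theorem 3.** We may assume $ps\le n$, so that $\sigma=ps$. We treat the cases; the controls are identical. Write $z_i^+=\sum_dz_{di}$, with one term for each case batch, and let $N_{di}$ be the corresponding counts.

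First take the sites with $\tau_d<1$ together. Their total signal is at most $\Gamma$. By Lemma 7(a) and Cauchy–Schwarz, they contribute $O(\sqrt{n\sigma\Gamma})$ to the right side of Lemma 8.

From now on $d$ ranges over the other sites, which have $qm_d\ge\tau_d\ge1$. Once the rows outside a batch are fixed, $U$ is determined by the $p$ states at the end of that batch. So Lemma 7(b) applies with $C=\sigma$. Choose
$$\lambda=(qm_d)^{-1/2},\qquad\gamma_d=\frac v{qm_d},\qquad v=q\sqrt{m\sigma/n}.$$
Summing over sites,
$$\sum_d\sum_i\mathbb E\phi_{\gamma_dN_{di}}(z_{di})=O\Big(L^2\Big(q\sqrt{nm\sigma}+\sigma\sum_d\sqrt{qm_d}\Big)\Big).\tag{6}$$

Let $\bar\gamma_i=v+\max_d\gamma_dN_{di}$. Each $N_{di}$ is dominated by $\mathrm{Bin}(m_d,4q)$, so $\mathbb Ee^{N_{di}/(qm_d)}\le e^7$. Hence $\mathbb E\bar\gamma_i=O(v\log2K)$.

Condition on $(R,H)$, which fixes $\bar\gamma_i$, and reveal $U$ one state at a time. Each new state changes only the conditional law of the batch just read. So the $z_{di}$ satisfy the hypothesis of Lemma 9. Since $\phi_\gamma$ is nonincreasing in $\gamma$,
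$$\mathbb E\Big|\sum_dz_{di}\Big|\le\mathbb E\bar\gamma_i+O\Big(\sum_d\mathbb E\phi_{\gamma_dN_{di}}(z_{di})\Big).$$
Combine this with (6), the contribution of the small sites, and Lemma 8:
$$n=O\Big(\log^2(2pK)\big(\sqrt{n\sigma q\tau}+\sigma\Gamma+\sqrt{n\sigma\Gamma}\big)\Big).$$
Solving for $\sigma=ps$ proves the bound. □

### A.7 Proof of Theorem 4

*Upper bound.* If $q\tau\ge\ell$, use the linear sketch. Otherwise count $\lceil n/p\rceil$ SNPs exactly in each pass. Report a SNP if its three empirical frequencies are at most $3q$ and $|2\hat a-\hat b-\hat b'|\ge\delta/2$. By Bernstein's inequality and $\tau\ge\ell$, two things hold for all SNPs with high probability. Frequencies above $4q$ fail the first test, and all other frequencies are estimated within $\delta/10$.

*Lower bound.* We embed the path argument that [12] uses for $\ell_\infty$ distance. Give Alice the panel with frequencies $b$, and give Bob the other two cohorts. The algorithm becomes a protocol with $O(ps)$ bits.

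Let $J=\lceil2\delta\sqrt m\rceil$ and $x_j=q+j\delta/J$ for $0\le j\le J$. Independently for each SNP, choose $j$ uniformly, choose $b'$ uniformly from $\{q,1/2\}$, and set $b=x_j$ and $a=(b+b')/2$. Every SNP is null. Let $\alpha_j$ be the law of Alice's column. Let $\beta_j^{\rm lo}$ and $\beta_j^{\rm hi}$ be the laws of Bob's columns for the two values of $b'$.

The KL divergence between $\beta^{\rm hi}_{j-1}$ and $\beta^{\rm hi}_j$ is at most $\frac{16}3m(\delta/2J)^2\le1/3$. By Pinsker's inequality, their pointwise minimum has mass at least $1/2$. Normalize it to a law $O_j$, for $1\le j\le J$. Put $O_0=\beta_0^{\rm lo}$ and $O_{J+1}=\beta_J^{\rm lo}$. Then for every $j$,
$$\beta_j^{\rm lo}+\beta_j^{\rm hi}\ge(O_j+O_{j+1})/4.$$
So the law of one SNP's data dominates $1/(8(J+1))$ times the sum of the laws
$$\alpha_0\otimes O_0,\quad\alpha_0\otimes O_1,\quad\alpha_1\otimes O_1,\quad\dots,\quad\alpha_J\otimes O_{J+1}.$$
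Call these $E_1,\dots,E_{2J+2}$.

Consecutive laws share a factor, so each $(E_r+E_{r+1})/2$ is a product law. Write the law of one SNP as a mixture of these $2J+1$ averages, each with weight $1/(8(J+1))$, and of point masses. Let $\Xi_i$ be the component used for SNP $i$. Given $\Xi$, the data are independent across SNPs and across the two parties.

Let $P_{i,r}$ be the law of the transcript, given $\Xi_{-i}$ and the random string, when SNP $i$ is drawn from $E_r$. Given $\Xi$, the informations that the transcript carries about the separate SNPs sum to $O(ps)$. By (F2),
$$\sum_i\sum_r\mathbb Eh^2(P_{i,r},P_{i,r+1})=O(Jps).$$
The triangle inequality and Cauchy–Schwarz give
$$\sum_i\mathbb Eh^2(P_{i,1},P_{i,2J+2})=O(J^2ps).$$

By the last inequality in (F2), the same bound holds for the transcripts under $\alpha_0\otimes O_0$ and $\alpha_J\otimes O_0$. The first makes SNP $i$ null. The second has $(a,b,b')=(q,q+\delta,q)$ and makes it a target. Correctness forces each of these $n$ expectations to be $\Omega(1)$. Hence $ps=\Omega(n/J^2)$, and $J^2=O(\max(1,q\tau))$. □
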